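# Sharp Degree Bounds for Non-Termination Witnesses of Linear Loop Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear loop with rational coefficients may run forever on a real input and stop on every rational one. We determine the exact worst-case degree of the number field needed to observe non-termination. If a loop with $n$ variables and $m$ inequalities has an infinite real run, it has one over a real number field of degree at most $g(n,m)$, the largest product of at most $m$ positive integers with sum $n$. This holds for loops with affine assignments, and for nondeterministic linear constraint loops with weak inequalities. The bound is attained for all $n,m\ge1$, and has order $3^{n/3}$ when $m$ is unrestricted. For loops with assignments we also obtain sharp bounds on the number and the degrees of the inclusion-minimal fields. Finally, we construct loops of size polynomial in $r$ in which every algebraic non-terminating input has a coordinate of degree at least $2^r$.

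## 1 Introduction

A static analyzer that reports non-termination is expected to support its answer with an input on which the program runs forever. For a linear loop program

$$\textsf{while}\ (Gx>b)\ \{x:=Ax+c\}$$

with rational coefficients, termination is decidable over the reals [7] and over the rationals [3]. The two answers may differ, so the analyzer may have to produce irrational numbers.

Rebiha, Moura and Matringe [6, Theorem 6.1] showed where to look for them. A homogeneous program with one condition terminates over $\mathbb R$ if and only if it terminates over the field $K_A$ generated by the positive eigenvalues of $A$. With $n$ variables, $K_A$ can have degree $n!$. Recent work [4, 9] provides algebraic witnesses for nondeterministic loops too, and the construction in [9] yields a field of degree $n^{O(n)}$.

We determine how far these fields can be shrunk. For $n,m\ge1$ put

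$$g(n,m)=\max\{d_1\cdots d_r:\ 1\le r\le m,\ d_j\in\mathbb Z_{\ge1},\ d_1+\dots+d_r\le n\}.$$

Thus $g(n,1)=n$, and $g(n,m)\sim(n/m)^m$ for fixed $m$. For $n\ge2$, the largest value $g(n,n)$ is $3^k$, $4\cdot3^{k-1}$ or $2\cdot3^k$, according as $n=3k$, $3k+1$ or $3k+2$.

All loops below have rational coefficients and no initial condition. Our results are the following.

*Preliminary result.* If a loop has a run that is a sum of terms $\lambda^ku(k)$, with $\lambda>0$ and $u$ polynomial, then it has such a run whose irrational rates $\lambda$ have degrees **adding up** to at most $n$ (Proposition 3.1).

*Main contributions.*

*(i)* The worst-case degree needed for an infinite run is exactly $g(n,m)$, where $m$ is the number of inequalities. This holds for programs with assignments, and for nondeterministic loops with weak inequalities (Theorem 3.1).

*(ii)* Large degree can be forced into a single coordinate. There are non-terminating programs of size polynomial in $r$ whose algebraic non-terminating inputs all have a coordinate of degree at least $2^r$ (Theorem 5.1). Finding the least field degree for a given program is NP-hard (Proposition 5.1).

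*(iii)* A program with assignments and $n\ge2$ variables has at most $2^{n-1}-1$ inclusion-minimal fields of non-termination, each of degree at most $\binom n{\lfloor n/2\rfloor}$. Both bounds are attained (Theorem 6.1). For homogeneous programs, a field chosen from $A$ alone needs worst-case degree exactly $g(n,n)$ for one condition, and exactly $n!$ for two or more (Theorem 6.2).

Section 2 fixes the model and the tools. Section 3 proves the degree theorem, and Section 4 illustrates it. Sections 5 and 6 prove (ii) and (iii). Section 7 compares the results with earlier work, and Section 8 concludes.

## 2 Real Fields and Linear Loop Programs

A *real field* is a subfield of $\mathbb R$. Degrees are taken over $\mathbb Q$. For a polynomial $q$, we write $\mathbb Q(q)$ for the field generated by its coefficients. We use three classical facts.

- If an affine subspace of $\mathbb R^N$ is defined over a real field $F$, its $F$-points are dense in it. Hence a finite system of affine equations and strict inequalities over $F$ is solvable over $F$ whenever it is solvable over $\mathbb R$.
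- The fixed field of $\mathrm{Aut}(\mathbb C/F)$ is $F$. A subspace of $\mathbb C^N$ stable under this group is defined over $F$, since its reduced echelon basis is fixed.
- For distinct primes $p_1,\dots,p_r$, the positive roots $p_1^{1/d_1},\dots,p_r^{1/d_r}$ generate a field of degree $d_1\cdots d_r$ (Besicovitch [2]).

**Definition 2.1.** A *loop* with $n$ variables and $m$ *conditions* is a conjunction of finitely many affine equations in $(x,x')\in\mathbb R^n\times\mathbb R^n$ and of $m$ inequalities

$$\ell_i(x,x')+b_i>0\quad\text{or}\quad \ell_i(x,x')+b_i\ge0\qquad(1\le i\le m).$$

The $\ell_i$ are linear forms, and all coefficients are rational. A *run* is an infinite sequence $(x_k)_{k\ge0}$ whose consecutive pairs satisfy the conjunction. The loop is *non-terminating over* a real field $F$ if it has a run in $F^n$. The $i$-th *slack* of a sequence is $\ell_i(x_k,x_{k+1})+b_i$.

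**Definition 2.2.** A loop is *closed* if all its inequalities are weak. It is a *program* if its equations are $x'=Ax+c$ and its conditions involve only $x$. A program is *homogeneous* if it has the form $\textsf{while}\ (Gx>0)\ \{x:=Ax\}$.

Equations are not counted in $m$, and a closed loop may be nondeterministic.

**Definition 2.3.** A sequence is *regular* if it is a finite sum $\sum_\lambda\lambda^ku_\lambda(k)$ with distinct *rates* $\lambda>0$ and polynomials $u_\lambda\in\mathbb R[k]^n$.

The following is the only recent result on which we rely. It is not needed for programs.

**Theorem 2.1** (Karimov, Ouaknine and Worrell [4, Theorem 1]; see also [9, Theorem 4]). *A closed loop that has a real run has a regular run.*

For programs, regular runs come from a standard lemma; compare [3]. Recall that the sequences $k^j\mu^k$, for $j\ge0$ and $\mu\in\mathbb C\setminus\{0\}$, are linearly independent on every tail.

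**Lemma 2.1.** *Let $y_k=\sum_{\mu\in S}\mu^ks_\mu(k)$, where $S\subset\mathbb C\setminus\{0\}$ is finite and nonempty and the polynomials $s_\mu$ are nonzero. Put $\rho=\max_{\mu\in S}|\mu|$ and $e=\max\{\deg s_\mu:|\mu|=\rho\}$. If $y_k\ge0$ for all large $k$, then $\rho\in S$, and $s_\rho$ has degree $e$ and positive leading coefficient.*

We call $(\rho,e)$ the *growth* of $y$.

*Proof.* For $|\mu|=\rho$, let $c_\mu$ be the coefficient of $k^e$ in $s_\mu$, with $c_\mu=0$ if $\mu\notin S$. Then

$$z_k:=\frac{y_k}{k^e\rho^k}=\sum_{|\mu|=\rho}c_\mu(\mu/\rho)^k+o(1).$$

So $c_\mu$ is the Cesàro limit of $z_k(\rho/\mu)^k$. Since $z_k\ge0$ eventually, $|c_\mu|\le c_\rho$. Some $c_\mu$ is nonzero, hence $c_\rho>0$. ∎

**Corollary 2.1.** *A program that has a real run has a regular run, each of whose rates is $1$ or an eigenvalue of $A$.*

*Proof.* On a tail, the run equals $\sum_\mu\mu^ku_\mu(k)$, where $\mu$ ranges over $1$ and the nonzero eigenvalues. Keep only the terms with $\mu>0$. By linear independence these terms are real, the equations still hold, and zero slacks remain zero. By Lemma 2.1, every other slack of the new sequence is eventually positive. A tail of it is therefore a run. ∎

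## 3 The Degree of Non-Termination

**Theorem 3.1.** *Let $n,m\ge1$.*

*(a) Let $P$ be a program or a closed loop with $n$ variables and at most $m$ conditions. If $P$ is non-terminating over $\mathbb R$, then it is non-terminating over a real field of degree at most $g(n,m)$.*

*(b) There are a real field $K$ of degree $g(n,m)$ and a homogeneous program with integer coefficients, $n$ variables and at most $m$ conditions, such that the program is non-terminating over a real field $F$ exactly when $K\subseteq F$. The same holds with "closed program" in place of "homogeneous program".*

### 3.1 Sufficiency of Degree $g(n,m)$

We prove a more precise statement.

**Proposition 3.1.** *Suppose a loop with $n$ variables and $m$ conditions has a regular run. Then, among the rates of this run, there are algebraic numbers $\lambda_1,\dots,\lambda_r$ with*

$$0\le r\le m,\qquad \deg\lambda_1+\dots+\deg\lambda_r\le n,$$

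*such that the loop has a regular run over $\mathbb Q(\lambda_1,\dots,\lambda_r)$ in which every other rate is rational.*

Each rate will either account for as many dimensions of the state space as its degree, or be moved to a nearby rational number.

Let $L\subseteq\mathbb R^n\times\mathbb R^n$ be a linear subspace defined over $\mathbb Q$. An *$L$-path* is an infinite sequence whose consecutive pairs lie in $L$. Let $V(L)$ be the set of first terms of $L$-paths. The subspaces

$$V_0=\mathbb R^n,\qquad V_{j+1}=\{x:(x,x')\in L\text{ for some }x'\in V_j\}$$

decrease, contain $V(L)$, and are defined over $\mathbb Q$. They stabilize at a space in which every point has a successor, and this space is therefore $V(L)$. So $V(L)$ is a subspace defined over $\mathbb Q$. It increases with $L$.

**Lemma 3.1.** *Let $L'\subseteq L$ be subspaces of $\mathbb R^n\times\mathbb R^n$ defined over $\mathbb Q$, and let $\ell_1,\dots,\ell_s$ be rational linear forms vanishing on $L'$. Let $w_k=\lambda^ku(k)$ be an $L$-path, with $\lambda>0$ and $u\in\mathbb R[k]^n$. Suppose that $\ell_i(w_k,w_{k+1})>0$ for all $i$ and all large $k$. Then at least one of the following holds.*

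1. *$\lambda$ is algebraic and $\deg\lambda\le\dim V(L)-\dim V(L')$.*
2. *For every rational $\rho>\lambda$ close enough to $\lambda$, some $v\in\mathbb Q^n$ satisfies $(v,\rho v)\in L$ and $\ell_i(v,\rho v)>0$ for all $i$.*

*Proof.* Write $V=V(L)$ and $V'=V(L')$. Define

$$R_0=V',\qquad R_{j+1}=R_j+\{x'\in V:(x,x')\in L\text{ for some }x\in R_j\}.$$

These spaces stabilize at a space $R$ defined over $\mathbb Q$, with $V'\subseteq R\subseteq V$.

Every $x\in V$ has an $L$-successor $x'\in V$. If $x\in R$, all such successors lie in $R$. Hence $T(x+R)=x'+R$ is a well-defined endomorphism of $V/R$. Its graph is the image of $L\cap(V\times V)$, so $T$ is defined over $\mathbb Q$.

*Case $w_0\notin R$.* All $w_k$ lie in $V$, and $T^k(w_0+R)=\lambda^ku(k)+R$. Thus $(T-\lambda)^{1+\deg u}$ annihilates the nonzero vector $w_0+R$. So $\lambda$ is a root of the characteristic polynomial of $T$. This polynomial is rational and has degree $\dim V/R\le\dim V-\dim V'$, which gives (1).

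*Case $w_0\in R$.* By choosing successors of a basis, fix a linear map $A':V'\to V'$ with $(x,A'x)\in L'$ for all $x\in V'$. Call $z\in\mathbb R^n$ *absorbable* if there are real polynomials $\pi_1,\dots,\pi_s$ with the following property: for each real $\rho$ that is not an eigenvalue of $A'$, some $(a,a')\in L$ satisfies

$$a'-\rho a=z,\qquad \ell_i(a,a')=\pi_i(\rho)\quad(1\le i\le s).$$

The absorbable vectors form a subspace. It contains $V'$: take $a=(A'-\rho)^{-1}z$, $a'=A'a$ and $\pi_i=0$.

It is also closed under $L$-successors. Indeed, let $(z,z')\in L$, and let $(a,a')$ be a pair for $z$. Then $(z,z')+\rho(a,a')\in L$, and

$$(z'+\rho a')-\rho(z+\rho a)=z'.$$

The value of $\ell_i$ on this new pair is the polynomial $\ell_i(z,z')+\rho\,\pi_i(\rho)$. It follows that every vector of $R$ is absorbable. Let $(a,a')$ and $\pi_i$ now be those of $w_0$.

Take $\rho>\lambda$ close enough to $\lambda$ not to be an eigenvalue of $A'$. The series $v_0=\sum_k\rho^{-k}w_k$ converges, and

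$$\sum_{k\ge0}\rho^{-k}(w_k,w_{k+1})=(v_0,\ \rho v_0-\rho w_0)\in L.$$

Adding $\rho(a,a')$ gives $(v,\rho v)\in L$, where $v=v_0+\rho a$. Moreover,

$$\ell_i(v,\rho v)=\sum_{k\ge0}\rho^{-k}\ell_i(w_k,w_{k+1})+\rho\,\pi_i(\rho).$$

Here $\ell_i(w_k,w_{k+1})$ is $\lambda^k$ times an eventually positive polynomial. As $\rho$ decreases to $\lambda$, the series therefore tends to $+\infty$, while the last term stays bounded. So all the $\ell_i(v,\rho v)$ are positive when $\rho$ is close to $\lambda$.

For rational $\rho$, the requirements on $v$ form a rational system of equations and strict inequalities. It has a rational solution, which gives (2). ∎

*Proof of Proposition 3.1.* Write the run as $\sum_\lambda w^\lambda$, with $w^\lambda_k=\lambda^ku_\lambda(k)$. Include the term $\lambda=1$, even if $u_1=0$. By linear independence, $w^1$ satisfies the equations of the loop, and every other $w^\lambda$ satisfies their linear parts.

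Expand the $i$-th slack as $\sum_\lambda\lambda^ks_{i,\lambda}(k)$, placing the constant $b_i$ in $s_{i,1}$. Let $\tau_i$ be the largest $\lambda$ with $s_{i,\lambda}\ne0$, or $0$ if there is none. If $\tau_i=0$, the $i$-th condition is weak. Otherwise $s_{i,\tau_i}$ has positive leading coefficient. Put

$$\Lambda=\{\tau_1,\dots,\tau_m\}\setminus\{0,1\}.$$

For $\lambda\in\Lambda$, let $L_{<\lambda}$ be the common kernel of the linear parts of the equations and of the forms $\ell_i$ with $\tau_i<\lambda$. Define $L_{\le\lambda}$ in the same way, using $\tau_i\le\lambda$. Then $w^\lambda$ is an $L_{<\lambda}$-path. Lemma 3.1 applies to $L_{\le\lambda}\subseteq L_{<\lambda}$ and the forms $\ell_i$ with $\tau_i=\lambda$.

Let $\lambda_1>\dots>\lambda_r$ be the elements of $\Lambda$ for which alternative (1) holds. Then $r\le m$, and

$$L_{\le\lambda_1}\subseteq L_{<\lambda_1}\subseteq L_{\le\lambda_2}\subseteq L_{<\lambda_2}\subseteq\dots\subseteq L_{<\lambda_r}.$$

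Applying $V$ gives a chain of subspaces of $\mathbb R^n$. Hence

$$\sum_j\deg\lambda_j\le\sum_j\big(\dim V(L_{<\lambda_j})-\dim V(L_{\le\lambda_j})\big)\le n.$$

Put $K=\mathbb Q(\lambda_1,\dots,\lambda_r)$. We rebuild the run term by term.

- Let $\lambda\in\{1,\lambda_1,\dots,\lambda_r\}$, and treat the coefficients of $u_\lambda$ as unknowns. Require the equations of the loop, or their linear parts if $\lambda\ne1$. Require $s_{i,\lambda}=0$ when $\tau_i<\lambda$. When $\tau_i=\lambda$, require $s_{i,\lambda}$ to keep its degree and a positive leading coefficient. This is a finite system of affine equations and strict inequalities over $K$ with a real solution. Replace $u_\lambda$ by a solution over $K$.
- For every other $\lambda\in\Lambda$, replace $w^\lambda_k$ by a term $\rho^kv$ given by alternative (2). Choose $\rho$ so that $(\lambda,\rho]$ contains no element of $\Lambda\cup\{1\}$.
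- Delete the terms with $\lambda\notin\Lambda\cup\{1\}$.

The new sequence lies in $K^n$ and satisfies the equations. The surviving rates keep their order.

Terms whose original rate exceeds $\tau_i$ contribute nothing to the $i$-th slack. So this slack is zero if $\tau_i=0$. Otherwise, the term of original rate $\tau_i$ makes an eventually positive contribution, and the remaining contributions are exponentially smaller. A tail of the new sequence is therefore a run. ∎

Theorem 3.1(a) follows from Proposition 3.1, together with Theorem 2.1 or Corollary 2.1, because $[K:\mathbb Q]\le\prod_j\deg\lambda_j\le g(n,m)$.

**Remark 3.1.** For a program, the $\lambda_j$ are eigenvalues of $A$, so $K\subseteq K_A$. For a homogeneous program, multiplying the input by a positive integer places its coordinates in the ring of integers of $K$, as in [6].

### 3.2 Necessity of Degree $g(n,m)$

For a prime $p$ and $d\ge1$, let $B_{p,d}$ be the following program, with simultaneous assignments:

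$$\textsf{while}\ (x_1>0)\ \{\,x_i:=x_{i+1}-x_i\ \ (1\le i<d),\quad x_d:=p\,x_1-x_d\,\}.$$

**Lemma 3.2.** *Put $\theta=p^{1/d}$. The non-terminating real inputs of $B_{p,d}$ are exactly the positive multiples of $(1,\theta,\dots,\theta^{d-1})$.*

*Proof.* The vectors $v_\eta=(1,\eta,\dots,\eta^{d-1})$ with $\eta^d=p$ form an eigenbasis. The corresponding eigenvalues $\eta-1$ are distinct and nonzero. Only $\theta-1$ is a positive real number, and $|\eta-1|>\theta-1$ for $\eta\ne\theta$.

On input $\sum_\eta c_\eta v_\eta$, the value of $x_1$ at time $k$ is $\sum_\eta c_\eta(\eta-1)^k$. If it is always positive, Lemma 2.1 forces $c_\theta>0$ and $c_\eta=0$ for $\eta\ne\theta$. The converse is immediate. ∎

*Proof of Theorem 3.1(b).* Choose $d_1,\dots,d_r$ attaining $g(n,m)$. Their sum is $n$, since otherwise a factor could be increased. Choose distinct primes $p_j$ and put $\theta_j=p_j^{1/d_j}$. Run the programs $B_{p_j,d_j}$ in parallel on disjoint variables, under the conjunction of their conditions.

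By Lemma 3.2, a non-terminating input exists in $F^n$ exactly when $F$ contains every $\theta_j$. Indeed, $\theta_j$ is a ratio of two coordinates of such an input, unless $d_j=1$, in which case it is rational. By Besicovitch's theorem, $K=\mathbb Q(\theta_1,\dots,\theta_r)$ has degree $g(n,m)$.

For a closed program, take $p_j>2^{d_j}$, so that $\theta_j-1>1$, and replace each condition "$>0$" by "$\ge1$". This creates no new runs, and the input $(v_{\theta_j})_j$ is still non-terminating. ∎

Since $g(N,1)=N$, we obtain a lower bound on reductions to one condition that preserve termination over every real field.

**Corollary 3.1.** *Suppose a program or closed loop with one condition is non-terminating over exactly the same real fields as the program of Theorem 3.1(b). Then it has at least $g(n,m)$ variables.* ∎

## 4 Running Example

**Example 4.1.** The first dimension in which degree $n$ does not suffice is $n=5$. Combining $B_{2,2}$ and $B_{3,3}$ gives:

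```
while (x > 0 and z > 0)
    (x, y, z, s, t) := (y - x, 2x - y, s - z, t - s, 3z - t)
```

Its non-terminating inputs are $(a,\ a\sqrt2,\ b,\ b\sqrt[3]3,\ b\sqrt[3]9)$ with $a,b>0$. It therefore terminates over every real field of degree less than $6$. Since $g(5,m)\le6$ for all $m$, no program or closed loop with five variables needs a larger degree, however many conditions it has.

**Example 4.2.** The second alternative of Lemma 3.1 is needed. The closed loop $x\ge1,\ 2x\le x'\le3x$ has the run $x_k=\lambda^k$ with $\lambda=\sqrt5$. All three slacks have rate $\lambda$, so $L_{<\lambda}=\mathbb R^2$ and $L_{\le\lambda}=\{0\}$. The dimension gap is $1<\deg\lambda$. The lemma accordingly replaces $\lambda$ by a slightly larger rational rate.

## 5 The Cost of Exhibiting a Witness

In Section 3.2 the field is large, but each coordinate of a witness can have small degree. Such a witness is still cheap to write down one coordinate at a time. We now show that this too can fail.

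**Theorem 5.1.** *For each $r\ge1$ one can construct, in time polynomial in $r$, a homogeneous program with integer coefficients, $r$ conditions and $2r+2r^4$ variables that has the following properties. It is non-terminating over $\mathbb R$, and every non-terminating input has a coordinate that is transcendental or has degree at least $2^r$.*

We need a short list of linear forms, fixed in advance, one of which gives a primitive element. The usual proof of the primitive element theorem allows a number of exceptions polynomial in the degrees, which is too many. Powers of $2$ reduce this number to a polylogarithmic one.

**Lemma 5.1.** *Let $x_1,\dots,x_s$ be algebraic numbers of degree at most $D$. Then $\sum_{i=1}^s2^{ij}x_i$ generates $\mathbb Q(x_1,\dots,x_s)$ for all but at most $\binom s2(\log_2D)^2$ integers $j$.*

*Proof.* Let $N$ be a finite Galois extension of $\mathbb Q$ containing the $x_i$, with group $\Gamma$. For $y\in N$, let $\|y\|$ be the maximum of $|y|$ over all extensions to $N$ of the $2$-adic absolute value. This is a $\Gamma$-invariant ultrametric norm, and $\|2y\|=\|y\|/2$.

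Fix $i$. For $t\ge0$, the set $\Gamma_t=\{\sigma:\|\sigma x_i-x_i\|\le t\}$ is a subgroup, because

$$\sigma\sigma'x_i-x_i=\sigma(\sigma'x_i-x_i)+(\sigma x_i-x_i).$$

The index of $\Gamma_0$ is $\deg x_i\le D$. At each nonzero value taken by $\|\sigma x_i-x_i\|$, the subgroup $\Gamma_t$ grows, so its order at least doubles. Hence there are at most $\log_2D$ such values.

Suppose $j$ is exceptional. Then some $\sigma\in\Gamma$ moves one of the $x_i$ and satisfies $\sum_i2^{ij}(\sigma x_i-x_i)=0$. In a vanishing sum, the largest ultrametric norm occurs at least twice. So for some $a<b$,

$$2^{-aj}\|\sigma x_a-x_a\|=2^{-bj}\|\sigma x_b-x_b\|\ne0.$$

The indices $a,b$ and the two norms determine $j$. There are at most $\binom s2(\log_2D)^2$ choices for them. ∎

*Proof of Theorem 5.1.* Let $p_1=2,p_2,\dots,p_r$ be the first $r$ primes. Run the programs $B_{p_i,2}$ in parallel on $x\in\mathbb R^{2r}$, and let $B$ be the resulting matrix. For $1\le j\le2r^4$, add a variable $z_j$ and put

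$$\varphi_j(x)=\sum_{i=1}^{2r}2^{ij}x_i,\qquad\delta_j=z_j-\varphi_j(x).$$

Use the simultaneous assignments $x:=Bx$ and $z_j:=\varphi_j(Bx)-j\delta_j$. Each step then multiplies $\delta_j$ by $-j$. Replace the first condition by $x_1+\sum_j\delta_j>0$, and keep the others. All coefficients have $O(r^5)$ bits.

The first slack is a combination of $k$-th powers of the distinct numbers $\sqrt2-1$, $-\sqrt2-1$ and $-j$. The only positive one has strictly the smallest modulus. By Lemma 2.1, all $\delta_j$ vanish on a non-terminating input. The non-terminating inputs are therefore exactly those in which $z_j=\varphi_j(x)$ for all $j$ and $x$ is non-terminating for the parallel program.

For such an input, $\mathbb Q(x_1,\dots,x_{2r})$ contains $\sqrt{p_1},\dots,\sqrt{p_r}$, so its degree is at least $2^r$. If some $x_i$ is transcendental or has degree at least $2^r$, we are done. Otherwise Lemma 5.1 allows at most $\binom{2r}2r^2<2r^4$ exceptions, so some $z_j$ generates this field. ∎

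Thus a witness written with one dense minimal polynomial per coordinate cannot always have polynomial size. Optimizing the field is hard as well.

**Proposition 5.1.** *Given a homogeneous program with integer coefficients and an integer $D$ in binary, it is NP-hard to decide whether the program is non-terminating over some real field of degree at most $D$.*

*Proof.* We reduce from vertex cover. Give the vertices $v$ of a graph the first primes $p_v$, and put $a_v=\lfloor\sqrt{p_v}\rfloor$. Use the assignments

$$(x_v,y_v):=(y_v-a_vx_v,\ p_vx_v-a_vy_v)$$

and one condition $x_u+x_v>0$ for each edge $uv$. Block $v$ has eigenvectors $(1,\pm\sqrt{p_v})$, with eigenvalues $\pm\sqrt{p_v}-a_v$. All the eigenvalues are distinct. The positive ones are less than $1$, and the negative ones are less than $-2$.

Take a non-terminating input over $F$ and an edge $uv$. By Lemma 2.1, neither block has a component on its negative eigenvalue. At least one of the two blocks is nonzero, so $F$ contains $\sqrt{p_u}$ or $\sqrt{p_v}$. Hence $\{v:\sqrt{p_v}\in F\}$ is a vertex cover.

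Conversely, given a cover, put $(1,\sqrt{p_v})$ in its blocks and zero elsewhere. This input is non-terminating. The least degree is therefore $2^c$, where $c$ is the size of a smallest cover. ∎

## 6 Variables over Minimal Fields and Test Fields

This section concerns programs only. The extremal examples use the following classical construction.

**Lemma 6.1.** *For $n\ge2$ there is a monic $p\in\mathbb Z[X]$ of degree $n$, with Galois group $S_n$, whose roots satisfy $0<\mu_1<\dots<\mu_n$. There is another whose roots satisfy $0<\mu_2<\dots<\mu_n<-\mu_1$.*

*Proof.* Choose three primes greater than $n$, with product $M$. Choose a monic $p_0\in\mathbb Z[X]$ of degree $n$ whose reductions modulo these primes are squarefree, with factor degrees $(n)$, $(n-1,1)$ and $(2,1,\dots,1)$. Every monic $p\equiv p_0\pmod M$ of degree $n$ has a transitive Galois group containing an $(n-1)$-cycle and a transposition. This group is $S_n$; see [8].

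For distinct integers $a_j$ and a positive multiple $N$ of $M$, take $p=\prod_j(X-Na_j)+p_0-X^n$. As $N\to\infty$, the polynomial $N^{-n}p(NX)$ tends to $\prod_j(X-a_j)$. For large $N$, the roots of $p$ are therefore real and equal to $N(a_j+o(1))$. Use $(a_j)=(1,\dots,n)$ or $(-n,1,\dots,n-1)$. ∎

The *companion update* of such a polynomial maps $(u_k,\dots,u_{k+n-1})$ to $(u_{k+1},\dots,u_{k+n})$, where $u_k=\sum_jc_j\mu_j^k$. If all $u_k$ lie in $F$, then the *support* $\{\mu_j:c_j\ne0\}$ is stable under $\mathrm{Aut}(\mathbb C/F)$, by uniqueness of the expansion.

### 6.1 Minimal Fields

A real field is *minimal* for a program if the program is non-terminating over it, but over none of its proper subfields.

**Theorem 6.1.** *Let $n\ge2$.*

*(a) Suppose a program with $n$ variables and matrix $A$ is non-terminating over a real field $F$. Then it is non-terminating over $\mathbb Q(q)$ for some monic divisor $q\in F[X]$ of the characteristic polynomial $\chi_A$. Consequently it has at most $2^{n-1}-1$ minimal fields, each of degree at most $\binom n{\lfloor n/2\rfloor}$.*

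*(b) Some homogeneous program with integer coefficients, $n$ variables and one condition attains both bounds.*

*Proof of (a).* We may homogenize by adding a constant variable $h$ and the condition $h>0$. This preserves non-termination over each real field. It multiplies $\chi_A$ by $X-1$, which does not change the set of fields $\mathbb Q(q)$. For the first assertion, we may thus assume that the update is $x:=Ax$ and that the conditions are $f_i(x)>0$ or $f_i(x)\ge0$, with $f_i$ linear.

Let $x\in F^n$ be non-terminating, and let $E_\mu\subseteq\mathbb C^n$ be the generalized eigenspaces of $A$. After replacing $x$ by $A^nx$, we have $x=\sum_{\mu\ne0}x_\mu$ with $x_\mu\in E_\mu$. Let $(\rho_i,e_i)$ be the growth of $f_i(A^kx)$, with $\rho_i=0$ if this sequence is zero.

For $\mu\ne0$ and $z\in E_\mu$, write $f_i(A^kz)=\mu^ks_{i,z}(k)$, where $s_{i,z}$ is a polynomial. For $t>0$ put

$$W_\mu(t)=\{z\in E_\mu:\ s_{i,z}=0\text{ whenever }\rho_i<t,\ \ \deg s_{i,z}\le e_i\text{ whenever }\rho_i=t\}.$$

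These subspaces decrease as $t$ increases. They satisfy $\sigma W_\mu(t)=W_{\sigma\mu}(t)$ for all $\sigma\in\mathrm{Aut}(\mathbb C)$. By the definition of growth, $x_\mu\in W_\mu(|\mu|)$.

Let $t_\mu$ be the largest modulus of a conjugate of $\mu$ over $F$, and define

$$U_\mu=W_\mu(t_\mu),\qquad U=\bigoplus_{\mu\ne0}U_\mu,\qquad q=\prod_{\mu\ne0}(X-\mu)^{\dim U_\mu}.$$

Each $\sigma\in\mathrm{Aut}(\mathbb C/F)$ satisfies $\sigma U_\mu=U_{\sigma\mu}$ and $\sigma x_\mu=x_{\sigma\mu}$. The first identity shows that the divisor $q$ of $\chi_A$ lies in $F[X]$. To use the second, choose a conjugate $\nu$ of $\mu$ over $F$ with $|\nu|=t_\mu$, and choose $\sigma$ with $\sigma\nu=\mu$. Then

$$x_\mu=\sigma x_\nu\in\sigma W_\nu(|\nu|)=U_\mu.$$

Next we show that $U$ is defined over the smaller field $K=\mathbb Q(q)$. Let $\sigma\in\mathrm{Aut}(\mathbb C/K)$. The spaces

$$\sigma U_\mu=W_{\sigma\mu}(t_\mu)\qquad\text{and}\qquad U_{\sigma\mu}=W_{\sigma\mu}(t_{\sigma\mu})$$

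are nested. They have the same dimension, because $\sigma$ fixes $q$. So they are equal, and $\sigma U=U$.

Now let $z\in U\cap\mathbb R^n$. Since $U_\mu\subseteq W_\mu(|\mu|)$, we have $f_i(A^kz)=0$ when $\rho_i=0$. When $\rho_i>0$,

$$f_i(A^kz)=k^{e_i}\rho_i^k\Big(\sum_{|\mu|=\rho_i}c_{i,\mu}(z)(\mu/\rho_i)^k+o(1)\Big),$$

where the $c_{i,\mu}$ are linear forms and $c_{i,\rho_i}(z)$ is real. Consider the open conditions

$$c_{i,\rho_i}(z)>\sum_{|\mu|=\rho_i,\ \mu\ne\rho_i}|c_{i,\mu}(z)|\qquad\text{for all $i$ with }\rho_i>0.$$

By Lemma 2.1 they hold at the real vector $\sum_{\mu>0}x_\mu\in U$. By density they hold at some $z\in U\cap K^n$. For large $k$, the vector $A^kz$ is then a non-terminating input over $K$. This proves the first assertion.

In particular, every minimal field has the form $\mathbb Q(q)$. List the roots of the original $\chi_A$ with multiplicity as $\mu_1,\dots,\mu_n$. Every monic divisor is $q_S=\prod_{j\in S}(X-\mu_j)$ for some $S\subseteq\{1,\dots,n\}$.

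Complementary sets give the same field. The empty set gives $\mathbb Q$, and if $\mathbb Q$ is minimal then it is the only minimal field. Hence there are at most $2^{n-1}-1$ minimal fields. Finally, the conjugates of $q_S$ are monic divisors of $\chi_A$ of degree $|S|$, so $[\mathbb Q(q_S):\mathbb Q]\le\binom n{|S|}$. ∎

*Proof of (b).* Take the second polynomial $p$ of Lemma 6.1, its companion update, and the condition $u_k>0$.

The support of a run over $F$ is nonempty and stable under $\mathrm{Aut}(\mathbb C/F)$. By Lemma 2.1 it omits $\mu_1$. So $q_S\in F[X]$ for some nonempty $S\subseteq\{2,\dots,n\}$. Conversely, for such an $S$, the sequence $u_k=\sum_{j\in S}\mu_j^k$ gives a run over $\mathbb Q(q_S)$.

Inside the splitting field of $p$, the field $\mathbb Q(q_S)$ is the fixed field of $\mathrm{Sym}(S)\times\mathrm{Sym}(S^c)$. These $2^{n-1}-1$ subgroups are pairwise incomparable, since their orbits form distinct partitions into two parts. So all these fields are minimal, and their degrees are $\binom n{|S|}$. ∎

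### 6.2 Fields Depending Only on the Assignment

The field $K_A$ of [6] is chosen before the condition is known. Call a real field $F$ an *$m$-test field* for a rational matrix $A$ if every homogeneous program with matrix $A$ and at most $m$ conditions that is non-terminating over $\mathbb R$ is also non-terminating over $F$.

**Theorem 6.2.** *Let $n\ge2$.*

*(a) Every rational $n\times n$ matrix has a $1$-test field of degree at most $g(n,n)$. Some integer $n\times n$ matrix has none of smaller degree.*

*(b) For every rational $n\times n$ matrix $A$, the field $K_A$ has degree at most $n!$ and is an $m$-test field for all $m$. For some integer $n\times n$ matrix $A$, it has degree $n!$ and is contained in every $2$-test field.*

*Proof.* (a) Choose one positive root of each irreducible factor of $\chi_A$ that has one. These roots generate a field $F$ of degree at most $g(n,n)$.

Suppose the program with condition $f(x)>0$ has a real run. By Lemma 2.1, $f$ is nonzero on $E_\lambda$ for some $\lambda>0$; this is also the criterion of [6, Theorem 3.3]. Since $f$ is rational, it is nonzero on $E_{\lambda'}$, where $\lambda'$ is the chosen conjugate of $\lambda$. Take $z\in E_{\lambda'}\cap F^n$ with $f(z)\ne0$. Then $f(A^kz)$ is $(\lambda')^k$ times a nonzero real polynomial. So one of $\pm A^kz$ is non-terminating for large $k$.

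For the lower bound, take the matrix of Theorem 3.1(b) with $m=n$, and use its conditions one at a time. By Lemma 3.2, a $1$-test field contains every $\theta_j$.

(b) The field $K_A$ lies in the splitting field of $\chi_A$, and it is a test field by Remark 3.1.

Now let $A$ be the companion update of the first polynomial of Lemma 6.1, so that $K_A$ has degree $n!$. Fix $j$. By interpolation and density, some $a=\sum_{l<n}a_lX^l\in\mathbb Q[X]$ is positive at $\mu_j$ and negative at all the other roots. Use the two conditions

$$u_k=\sum_ic_i\mu_i^k>0,\qquad\sum_{l<n}a_lu_{k+l}=\sum_ic_i\,a(\mu_i)\,\mu_i^k>0.$$

The sequence $u_k=\mu_j^k$ gives a run. In any run, the largest $i$ with $c_i\ne0$ satisfies $c_i>0$ and $c_i\,a(\mu_i)>0$, so $i=j$.

Let $F$ be a $2$-test field. Then there is a run over $F$, and stability of its support gives $\sigma\mu_j\le\mu_j$ for all $\sigma\in\mathrm{Aut}(\mathbb C/F)$. This holds for every $j$. A permutation of the roots that increases none of them is the identity. So every root lies in $F$. ∎

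## 7 Discussion

Our starting point is Section 6 of Rebiha, Moura and Matringe [6]. The bound $n$ for a homogeneous program with one condition is implicit in their proof, which uses a single eigenvalue. Their example separating $\mathbb Q$ from $\mathbb R$ has characteristic polynomial $X^2+2X-1$. This is the case $p=d=2$ of the polynomial $(X+1)^d-p$ of our blocks. A quadratic separation already appears in Braverman [3].

Placing quadratic examples side by side immediately gives degree $2^{\lfloor n/2\rfloor}$, and we claim no novelty for that observation. The content of Theorem 3.1 is the exact value. Neither interaction between the conditions nor, for closed loops, nondeterminism can force a larger degree than independent blocks do.

The closest recent works are those of Karimov, Ouaknine and Worrell [4] and of Wang and Tan [9]. The first proves the existence of regular runs and bounds the number of their rates. The second constructs a run with at most $2n+1$ algebraic rates, each term being defined over the field of its own rate [9, Theorem 4]. It also computes a finite list of number fields for non-termination over subfields of $\mathbb R$ [9, Theorem 20].

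Multiplying separate degree bounds for the rates gives $n^{O(n)}$. Proposition 3.1 bounds the sum of the degrees, which lowers this to the optimal order $3^{n/3}$. For programs, Theorem 6.1 determines how many minimal fields there can be and how large they can be.

Several ingredients come from elsewhere. The spaces $V(L)$ and $R$, and the quotient map $T$, are standard in geometric control theory [10]; see also [4, Lemma 4]. Sorting inequalities by growth rate is central to [4] and [9]. The latter also chooses rational rates between critical values, and relates polynomial factors to poles. The density step in Theorem 6.1 follows Braverman's treatment of rational termination [3]. The subgroup chain in Lemma 5.1 is modelled on ramification groups.

Non-termination of closed loops over $\mathbb R$ is in NP [9, 11]. Theorem 5.1 is compatible with such short certificates, because a certificate can keep different rates in different fields. The theorem applies to formats that list an actual non-terminating state through the minimal polynomials of its coordinates. Geometric nontermination arguments [5] contain such a state, and [1] surveys other kinds of witnesses.

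## 8 Conclusions

For programs and closed loops with rational coefficients, the worst-case degree of a field witnessing non-termination is exactly $g(n,m)$. For homogeneous programs, requiring the field to depend only on the assignment raises this degree to $g(n,n)$ for one condition and to $n!$ for two or more. In the last case, the field of positive eigenvalues cannot be improved in general.

Two questions remain. We proved the bounds on minimal fields only for programs, and we do not know whether they hold for nondeterministic closed loops. Also, Theorem 5.1 forces a coordinate of degree $2^{\Omega(n^{1/4})}$, and we do not know whether $2^{\Omega(n)}$ can be forced.
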